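# A Short Proof of the Risk Bound for Reservoir Ensembles of Passive-Aggressive Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the long-lived iterates of a passive-aggressive learner gives a stable classifier. Wu, Lu, Raff and Holt bound the risk of this ensemble by the regret of the learner, using a lemma of Dekel that rests on Freedman's martingale inequality. We replace that chain with one product of ratios, one application of Markov's inequality and a one-line integral. The argument also lowers the constant 7 in the bound to 2. It requires a bound on the *weighted* losses, which the original proof uses without stating. We show that the theorem is false if this is replaced by a bound on the unweighted losses.

## 1 Introduction

The last iterate of an online classifier can be spoiled by a single outlier. WRS-Augmented Training (WAT) [1] guards against this by averaging iterates that survived many rounds without an update. Its main guarantee [1, Theorem 4] compares the risk of the average with that of the best fixed model. This is deduced from a bound in terms of the observed loss [1, Theorem 3], whose probabilistic content is imported from earlier work.

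In this paper, we prove both bounds directly. **The concentration step needs only Markov's inequality: it uses no moment generating function or conditional variance, and there is no tail bound to invert.** The other tools are Jensen's inequality and, for the fixed comparator, Hoeffding's inequality for independent variables. Both are used as in [1].

The statements need one correction. They assume that the loss $\ell$ is at most $C$, but their proof applies a lemma for $[0,C]$-valued variables to the weighted losses $\pi_t\ell$, and the weights can exceed 1. We therefore write $B$ for a bound on $\pi_t\ell$. **When $B=C$, as the original proof requires, our theorems give the printed bounds with a better constant. Without that requirement, both printed bounds are false** (Proposition 1).

## 2 Review of related work

**Passive-aggressive learning and reservoirs.** We call a learner *passive* if it changes its model only after a positive loss. The basic example is the PA algorithm [2], which uses the hinge loss $\ell(\mathbf w;(\mathbf x,y))=\max(0,1-y\mathbf w^\top\mathbf x)$ and the update $\mathbf w\leftarrow\mathbf w+\ell\, y\mathbf x/\|\mathbf x\|^2$. WAT selects among the retired models by weighted reservoir sampling [3].

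**Online-to-batch conversion.** The scheme of concentrating the online loss and then applying Jensen's inequality is due to Cesa-Bianchi, Conconi and Gentile [4]. The small-loss refinements in [5, 6], on which [1] relies, use Freedman's inequality [7]. That route builds an exponential supermartingale, bounds the conditional variance by the cumulative risk, stratifies over this random quantity, and solves a quadratic inequality. The direct exponential-moment arguments of Freedman [8] and Zhang [9] are the closest short alternatives we know. They avoid the variance, so our saving over them is smaller: we omit the estimate of a moment generating function and the inversion of the resulting bound.

**Betting martingales.** Applying Markov's inequality to a product of mean-one factors is the principle of testing by betting [10, 11]. Products of the kind used here are known. Bonnerjee and Ramdas [12, §7.4.1] use the same type of ratio, and Storopoli [13, §4.1] uses its unshifted form to treat zero observed loss. Our estimate of the logarithm is a variant of those in [11, 14], and a union bound over a finite grid is standard. Our contribution is to arrange these ideas so that the required bound appears already solved for the risk.

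## 3 Our method: products of shifted ratios

If $X\in[0,1]$ has conditional mean $\mu$, then $(j+1-X)/(j+1-\mu)$ has conditional mean exactly 1 for each $j\ge1$. A product of such ratios is therefore rarely large. But if the observed losses fall well below their means, the product is large for some integer $j\le T$.

### 3.1 Setting

Let $z_1,\dots,z_T$ be i.i.d. from $\mathcal D$, with $T\ge2$, and let $\delta\in(0,1)$. Models lie in a convex set on which $\ell(\cdot\,;z)$ is convex with values in $[0,C]$. The risk is $R_{\mathcal D}(\mathbf w)=\mathbb E_{z\sim\mathcal D}\,\ell(\mathbf w;z)$.

Round $t$ uses a model $\mathbf w_{t-1}$ and a weight $\pi_t\ge0$. Both are *predictable*: they depend only on $z_1,\dots,z_{t-1}$ and on randomness independent of the data. Put

$$
N=\sum_{t=1}^T\pi_t,\qquad
\mathbf w_{wrs}=\frac1N\sum_{t=1}^T\pi_t\mathbf w_{t-1},
$$

$$
M_{wrs}=\sum_{t=1}^T\pi_t\,\ell(\mathbf w_{t-1};z_t),\qquad
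M_T=\sum_{t=1}^T\ell(\mathbf w_{t-1};z_t).
$$

We use the index $t-1$ in both the average and the loss, as the Jensen step in [1] requires. Let $K_T$ and $s_T$ be any nonnegative random variables with $K_Ts_T\le N$. A bound with a zero denominator is regarded as vacuous.

The reservoir analyzed in [1] is the following special case. The *age* at round $t$ is the number of consecutive zero-loss rounds immediately before $t$. Each positive loss retires the current candidate and starts a new one. For an integer threshold $s\ge1$, set

$$
\pi_t=\begin{cases}0&\text{if the age is less than } s,\\ s&\text{if the age equals } s,\\ 1&\text{if the age exceeds } s.\end{cases}\tag{1}
$$

A candidate's survival time is the greatest age at which it is used. If this is $n\ge s$, its total weight is $s+(n-s)=n$. So for a passive learner, $\mathbf w_{wrs}$ is the survival-weighted average of the reservoir. If the reservoir has $K_T$ members, each with survival time at least $s_T$, then $K_Ts_T\le N$.

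### 3.2 Theoretical analysis

All proofs are in Appendix A. The two theorems need only A.1.

**Learning bounds.** Let $B>0$ be a constant such that $\pi_t\,\ell(\mathbf w_{t-1};z_t)\le B$ almost surely for every $t$. One can take $B=C$ for weights in $[0,1]$, and $B=sC$ for the weights (1).

**Theorem 1** (cf. [1, Theorem 3]). *Let $a=\log(T/\delta)$. With probability at least $1-\delta$,*

$$
R_{\mathcal D}(\mathbf w_{wrs})\le\frac{M_{wrs}+\sqrt{2BaM_{wrs}}+2Ba}{N}.\tag{2}
$$

*In particular, (2) holds with $K_Ts_T$ in place of $N$.*

The main theorem adds the two hypotheses made in [1]: a regret bound, and an average reservoir loss no larger than the learner's.

**Theorem 2** (cf. [1, Theorem 4]). *Fix a model $\mathbf w^*$, for instance a risk minimizer, and suppose that*

$$
M_T\le\sum_{t=1}^T\ell(\mathbf w^*;z_t)+r(T),\qquad M_{wrs}\le N\,\frac{M_T}{T}.\tag{3}
$$

*Let $a'=\log(2T/\delta)$. With probability at least $1-\delta$,*

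$$
R_{\mathcal D}(\mathbf w_{wrs})\le R_{\mathcal D}(\mathbf w^*)+\frac{r(T)}T+\sqrt{\frac{2Ba'M_T}{TK_Ts_T}}+\frac{2Ba'}{K_Ts_T}+C\sqrt{\frac{\log(2/\delta)}{2T}}.\tag{4}
$$

*If (3) holds only on some streams, the probability that (3) holds and (4) fails is at most $\delta$.*

**Necessity of the weighted bound.** For the weights (1), the value $B=sC$ cannot be lowered by more than logarithmic factors.

**Proposition 1.** *Fix $\delta$, use the hinge loss and the weights (1), and let $s\to\infty$. In (2), replace $N$ by $K_Ts_T$. In (2) and (4), raise $2Ba$ and $2Ba'$ to $7Ba$ and $7Ba'$, and take any $B=o(s/\log^2s)$, such as $B=C$. Then there are distributions and horizons for which, with probability tending to 1:*

*(a) the PA algorithm violates (2), with $C=2$;*

*(b) a passive learner violates (4), with $C=1$, although it satisfies (3) on every stream with $r(T)=O(T^{2/3})$.*

**Reservoirs of fixed size.** The proof in [1] treats the weights (1) and remarks that the full algorithm is similar. Evictions change weights retroactively, so this case needs a further union bound.

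Consider WAT with standard weights, weighted averaging and no zeroing. If the $i$-th candidate retires after surviving $n_i$ rounds, it receives the key $\kappa_i(n_i)$. Here $\kappa_i(n)=u_i^{1/(n+\epsilon)}$, the $u_i$ are independent and uniform on $(0,1)$, and $\epsilon>0$ is fixed. The output is the $n_i$-weighted average of the retired candidates with the $K$ largest keys. Let $\tau$ be the least of these keys, and define the integer thresholds $h_i(\sigma)=\min\{n\ge0:\kappa_i(n)\ge\sigma\}$.

**Corollary 1.** *Weight the rounds of each retired candidate $i$ by (1) with threshold $h_i(\tau)$, and all other rounds by zero. Then $\mathbf w_{wrs}$ is the output of WAT. Theorems 1 and 2 hold for it with $B=C\max_t\pi_t$, $a=\log(T^5/\delta)$ and $a'=\log(2T^5/\delta)$.*

## 4 Conclusion, limitations, and future work

The risk bound for reservoir ensembles follows from a short calculation with a mean-one product, once the bound on the weighted losses is made explicit. As in [1], the second inequality in (3) remains an assumption. The learner in Proposition 1(b) is artificial. It rules out the printed form of the main theorem for passive learners in general, but leaves open whether that form holds for particular update rules. We have not treated the survival estimates in [1, Theorems 1 and 2], which the risk bounds do not use.

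## References

[1] S. Wu, F. Lu, E. Raff and J. Holt. Stabilizing linear passive-aggressive online learning with weighted reservoir sampling. *NeurIPS*, 2024. arXiv:2410.23601.

[2] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz and Y. Singer. Online passive-aggressive algorithms. *JMLR* 7, 2006.

[3] P. Efraimidis and P. Spirakis. Weighted random sampling with a reservoir. *Inform. Process. Lett.* 97, 2006.

[4] N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inform. Theory* 50, 2004.

[5] N. Cesa-Bianchi and C. Gentile. Improved risk tail bounds for on-line algorithms. *IEEE Trans. Inform. Theory* 54, 2008.

[6] O. Dekel. From online to batch learning with cutoff-averaging. *NIPS*, 2008.

[7] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[8] D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Ann. Probab.* 1, 1973.

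[9] T. Zhang. Data dependent concentration bounds for sequential prediction algorithms. *COLT*, 2005.

[10] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86, 2024.

[11] F. Orabona. From betting to empirical Bernstein LIL. Technical report, 2018. arXiv:2605.22124.

[12] S. Bonnerjee and A. Ramdas. A general recipe for data-adaptive anytime-valid envelopes for iterative algorithms. arXiv:2610.23570, 2026.

[13] J. Storopoli. Sharp tail bounds for adapted sums in terms of their compensators. arXiv:2612.33035, 2026.

[14] X. Fan, I. Grama and Q. Liu. Exponential inequalities for martingales with applications. *Electron. J. Probab.* 20, 2015.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

## Appendix A: Proofs

### A.1 Learning bounds

**Proof of Theorem 1.** The variable $X_t=\pi_t\ell(\mathbf w_{t-1};z_t)/B$ lies in $[0,1]$, and its conditional mean given the past is $\mu_t=\pi_tR_{\mathcal D}(\mathbf w_{t-1})/B$. Put $L=\sum_tX_t$, $U=\sum_t\mu_t$, and

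$$
Z_j=\prod_{t=1}^T\frac{j+1-X_t}{j+1-\mu_t},\qquad j=1,\dots,T.
$$

Each factor is positive and has conditional mean 1, so $\mathbb E\sum_jZ_j=T$. By Markov's inequality, with probability at least $1-\delta$ we have $\log Z_j\le a$ for all $j$. We work on this event.

For $x,\mu\in[0,1]$, splitting $\int_x^\mu=\int_0^\mu-\int_0^x$ gives

$$
(j+1)\log\frac{j+1-x}{j+1-\mu}
=\mu-x+\int_x^\mu\frac{v\,dv}{j+1-v}
\ \ge\ \mu-x-\int_0^x\frac{v\,dv}{j}
\ \ge\ \mu-x-\frac{x}{2j}.
$$

Summing over the rounds, we get

$$
U\le L+\frac{L}{2j}+(j+1)a\qquad(j=1,\dots,T).
$$

Take $j=\lfloor\sqrt{L/(2a)}\rfloor+1$, which is at most $T$ because $L\le T$ and $2a>2\log2>1$. Then $L/(2j)\le\sqrt{aL/2}$ and $(j+1)a\le\sqrt{aL/2}+2a$, so

$$
U\le L+\sqrt{2aL}+2a.
$$

Jensen's inequality gives $NR_{\mathcal D}(\mathbf w_{wrs})\le BU$. Since $BL=M_{wrs}$, this proves (2). ∎

**Proof of Theorem 2.** Hoeffding's inequality [15] states that the average of $T$ independent $[0,C]$-valued variables exceeds its expectation by more than $\eta>0$ with probability at most $e^{-2T\eta^2/C^2}$. Apply it and Theorem 1, each at level $\delta/2$. With probability at least $1-\delta$, both

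$$
\frac1T\sum_t\ell(\mathbf w^*;z_t)\le R_{\mathcal D}(\mathbf w^*)+C\sqrt{\frac{\log(2/\delta)}{2T}}\tag{5}
$$

and

$$
R_{\mathcal D}(\mathbf w_{wrs})\le\frac{M_{wrs}}N+\sqrt{\frac{2Ba'}{N}\cdot\frac{M_{wrs}}N}+\frac{2Ba'}N
$$

hold. In the last display, use $M_{wrs}/N\le M_T/T$ and then $N\ge K_Ts_T$. Bounding the leading term $M_T/T$ by the regret inequality in (3) and by (5) gives (4). ∎

### A.2 Necessity of the weighted bound

**Proof of Proposition 1.** Let $p=4/s$ and $m=\lceil s/\log s\rceil$, and let $s_T\ge s$ be the least survival time in the reservoir. Both constructions use two examples: a *rare* one of probability $p$, and a *common* one.

In an infinite stream, let the *gap* $G_i$ count the common examples between the $(i-1)$-st and $i$-th rare examples, with the first gap starting at round 1. The gaps are independent, and $\mathbb P(G_i=g)=p(1-p)^g$. Let $E$ be the event that:

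1. the $m$-th rare example occurs by round $ms$;
2. at least $m/60$ of $G_1,\dots,G_m$ exceed $s+1$;
3. no gap starting by round $ms$ has length $0$, $s$ or $s+1$.

The time in item 1 has mean $ms/4$ and variance at most $ms^2/16$. The count in item 2 is binomial, with success probability $(1-p)^{s+2}\to e^{-4}>1/60$. By Chebyshev's inequality, both items hold with probability tending to 1. The expected number of gaps violating item 3 is at most $3p(1+msp)=12(1+4m)/s\to0$. Hence $\mathbb P(E)\to1$.

In both constructions, $\log T=O(\log s)$, and $K_T\ge m/60$ on $E$. Thus on $E$,

$$
Ba/K_T\le Ba'/K_T=o(1).\tag{6}
$$

*(a)* Take $T=ms$ and the one-dimensional input $x=1$, with common label $+1$ and rare label $-1$. Started from $w_0=0$, PA produces $w_t=y_t$, and the loss on $[-1,1]$ is at most 2.

On $E$, no gap is empty, so the models $0$ and $-1$ are used only at age 0. A completed gap of length $G$ produces a candidate $+1$ that retires at age $G-1\ne s$. Therefore $K_T\ge m/60$. Each reservoir member is charged at most once, with weight 1, so $M_{wrs}\le2K_T$. By (6), the claimed bound is at most

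$$
\frac1s\left(2+2\sqrt{Ba/K_T}+7Ba/K_T\right)=\frac{2+o(1)}s.
$$

But the losses of any model on the two examples sum to at least 2. So every model has risk at least $2p=8/s$ for large $s$.

*(b)* Take $T=2s^3$ and models in $[0,1]^2$. All labels are $+1$, the common input is $(1,0)$, and the rare input is $(0,1)$. We use three models:

- $\mathbf w^*=(1,1)$ always has loss 0;
- $\mathbf q=(1-2/s)\mathbf w^*$ always has loss $2/s$;
- $\mathbf v=(1,0)$ has loss 1 on the rare example and 0 on the common one.

The learner plays $\mathbf q$ for $s^3$ rounds. It then plays $\mathbf v$ until $\mathbf v$ has suffered $m$ losses or the stream ends. If one of these losses occurred at age exactly $s$, it plays $\mathbf w^*$ in any remaining rounds. Otherwise it returns to $\mathbf q$.

This learner is passive, and on every stream $T/s\le M_T\le2T/s+m$. So $r(T)=2T/s+m=O(T^{2/3})$ is a valid regret bound. To establish (3), it remains to check that $M_{wrs}\le N/s$. The model $\mathbf q$ always has age 0 and hence weight 0.

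- If no loss occurs at age $s$, then $M_{wrs}\le K_T\le N/s$.
- Otherwise, the last $s^3$ rounds are shared by at most $m+1$ candidates. Each has total weight at least its number of rounds minus $s$. Since $M_{wrs}\le ms$, we get $N\ge s^3-(m+1)s\ge ms^2\ge sM_{wrs}$ for large $s$.

Now apply $E$ to the stream starting at round $s^3+1$. On $E$, the reservoir consists of at least $m/60$ copies of $\mathbf v$ and nothing else, so $R_{\mathcal D}(\mathbf w_{wrs})=p=4/s$. On the right of (4), we have $R_{\mathcal D}(\mathbf w^*)=0$ and $r(T)/T=(2+o(1))/s$. The next two terms are $o(1/s)$, by (6) and $M_T/T=O(1/s)$. The last term is $O(s^{-3/2})$. Thus (4) fails on $E$ for large $s$. ∎

### A.3 Reservoirs of fixed size

**Proof of Corollary 1.** Draw $u_1,\dots,u_T$ in advance and condition on them. Almost surely the $T^2$ numbers $\kappa_i(n)$, for $1\le i\le T$ and $0\le n<T$, are distinct. Since $\kappa_i$ is increasing, a retired candidate $i$ is in the final reservoir exactly when $n_i\ge h_i(\tau)$. Its total weight is $n_i$ in that case and zero otherwise. This identifies $\mathbf w_{wrs}$ with the output of WAT.

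Fix $\sigma$ among these $T^2$ numbers, and fix $I,b\in\{1,\dots,T\}$. Weight each candidate $i\le I$ by (1) with threshold $h_i(\sigma)$, weight later candidates by zero, and cap every round's weight at $b$. These weights are predictable and admit $B=bC$.

Apply Theorem 1 at level $\delta/T^4$ to each of the $T^4$ choices. Whenever $N>0$, the weights in the corollary are among them: take $\sigma=\tau$, $b=\max_t\pi_t$, and $I$ equal to the number of retired candidates. This proves (2), and (4) follows from it as in A.1. ∎
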